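# A Short Proof that Gradient Descent Learns Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni, Panigrahy, Valiant and Zhang (2014) showed that gradient descent, run on both layers of a wide randomly initialized network, learns every low degree polynomial. We give a short, self-contained proof of their theorem, including its sample bound. First, we observe that the average gradient step at initialization shrinks each monomial of the error by an explicit factor. Second, we show by one induction that the true error follows this diagonal iteration. A single power series estimate controls both the nonlinearity and the sampling error. For degree $d$ and $n$ variables, the proof lowers the required width from $n^{6d}/\epsilon^3$ to $n^{2d+2}/\epsilon^2$ and makes the number of steps logarithmic in $1/\epsilon$. Finally, we extend the argument, within the original bounds, to Gaussian and uniform real inputs.

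## 1. Introduction

Training a network with a hidden layer is a non-convex problem, and one of the earliest guarantees for it concerns polynomial targets. Let $f$ be a polynomial of degree $d$ and unit norm in $n$ variables, each uniform on the complex unit circle. Consider the network $g(x)=\sum_{i=1}^m\alpha_i\exp(w_i\cdot x)$, started from $\alpha=0$ and random $w_i$. Theorem 4.2 of Andoni et al. (2014) states that if $m=\Omega(n^{6d}/\epsilon^3)$ and the learning rate satisfies $\lambda\le 1/(4m)$, then gradient descent on all the weights reaches error $\epsilon$ in $O(n^{2d}/(\lambda\epsilon^2m))$ steps, from $m^{O(1)}$ samples.

Their argument has three stages. A representation theorem provides good upper weights for the random lower layer. A convex analysis shows that training the upper layer alone succeeds. The last stage, deferred to their supplementary material, shows that the lower layer moves too slowly to interfere. Daniely (2017) and E et al. (2019) also proceed by comparison with a frozen lower layer. So does the simplest self-contained proof of this type that we know, due to Yehudai & Shamir (2019) for the hinge loss. It combines online convex optimization, a Rademacher complexity bound, and an integral representation by Legendre polynomials.

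How much of this is needed? Our proof of the theorem constructs no approximating network and uses no convex optimization or empirical process theory. After initialization it does not even distinguish the two layers. Its ingredients are the orthogonality of monomials, Taylor's series and Markov's inequality.

**A diagonal iteration.** Averaged over the initialization, the first gradient step multiplies the coefficient of $x^J$ in the error by
$$1-\frac{\lambda m}{(J!)^2\,n^{|J|}}.$$
If all steps acted this way, we would be done after $T\approx n^d\log(1/\epsilon)/(\lambda m)$ steps. The total training time $\lambda T$ is then proportional to $1/m$. In a wide network no parameter has time to move far, so all steps do act almost this way.

**One estimate for two errors.** The true iteration differs from the ideal one because the parameters move and because the gradient is sampled. Worst-case bounds on a hidden unit do not help, since $|\exp(w_i\cdot x)|$ can be as large as $\exp(\sqrt n)$. We instead expand the network in its parameters and add up the $L^4$ norms of the Taylor coefficients. Both errors are bounded in terms of this sum.

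The idea of following a linear iteration in function space is not ours. It underlies the neural tangent kernel (Jacot et al., 2018) and lazy training (Chizat et al., 2019), and three works are especially close. Vempala & Wilmes (2019) used spherical harmonics to avoid a representation theorem and obtain a logarithmic step count, with the lower layer frozen. Su & Yang (2019) proved a comparison similar to our Proposition 4.3 for the training error of ReLU networks, with the upper layer frozen. Bowman & Montúfar (2022) used empirical process theory to treat gradient flow on both layers, for activations with bounded first and second derivatives. None of these results contains the theorem above. Our contribution is a short route to that theorem, made possible by the power series norm, which is a form of Cauchy's method of majorants. No result from the cited papers is assumed below.

## 2. Preliminaries

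Let $\mathbb C(r)$ be the uniform distribution on the complex circle of radius $r$. Until Section 5, the input $x$ has distribution $D=\mathbb C(1)^n$. We write $\langle h,h'\rangle=\mathrm E_x[h\overline{h'}]$, and $\|h\|_p$ for the $L^p(D)$ norm, omitting $p$ when it is $2$. The operator $hh^*$ maps $h'$ to $\langle h',h\rangle h$. Operators carry the operator norm.

**Polynomials.** For $J\in\mathbb N^n$, put $x^J=\prod_jx_j^{J_j}$, $|J|=\sum_jJ_j$ and $J!=\prod_jJ_j!$. Integrating over each circle gives
$$\mathrm E_{v\sim\mathbb C(r)^n}\big[v^J\overline{v^{J'}}\big]=r^{2|J|}\,\mathbf 1[J=J'].\tag{2.1}$$
In particular, the monomials are orthonormal under $D$. At most $(d+1)n^d$ of them have degree at most $d$. A *target* is a polynomial $f$ of degree at most $d$ with $\|f\|=1$.

**Neural networks.** The activation $\phi$ is either $\exp$ or its Taylor polynomial of degree $d$. A hidden unit computes
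$$\phi^w(x)=\phi(w\cdot x)=\sum_J\frac{w^Jx^J}{J!},\tag{2.2}$$
where $w\cdot x=\sum_jw_jx_j$, and the sum is restricted to $|J|\le d$ in the truncated case. The network is $g_\theta=\sum_{i=1}^m\alpha_i\phi^{w_i}$. Its parameter vector $\theta=(\alpha,w)$ has $N=m(n+1)\le2mn$ complex coordinates, and $\partial_k$ denotes the derivative in the $k$th one. At the initial point $\theta^0$ we have $\alpha=0$ and $w_i=v_i$, with the $v_i$ drawn independently from $\mathbb C(1/\sqrt n)^n$. Each $v_i$ is a unit vector.

**Fact 2.1.** *Let $v$ be a unit vector, and let $\psi$ be $\phi$ or any of its derivatives. Then $\|\psi(v\cdot x)\|_{2s}\le\exp(s)$ for every integer $s\ge1$.*

*Proof.* Let $\gamma_1,\dots,\gamma_n$ be independent standard real Gaussians. We have $0\le\mathrm E[x_j^k\overline{x}_j^{\,l}]\le\mathrm E[\gamma_j^{k+l}]$, and the Taylor coefficients of $\psi$ lie between zero and those of $\exp$. Expanding $\psi^s\overline\psi^{\,s}$ and comparing term by term,
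$$\mathrm E|\psi(v\cdot x)|^{2s}\le\mathrm E\exp\Big(2s\sum_j|v_j|\gamma_j\Big)=\exp(2s^2).\qquad\square$$

**Gradient descent.** Let $e_t=f-g_{\theta^t}$, so that $e_0=f$. As in Andoni et al. (2014), the squared error is differentiated in the conjugate parameters, which gives the update
$$\theta^{t+1}_k=\theta^t_k+\lambda\,\widehat{\mathrm E}_t\big[e_t\,\overline{\partial_kg_{\theta^t}}\big],\qquad k=1,\dots,N.\tag{2.3}$$
Here $\widehat{\mathrm E}_t$ averages over a batch of $M$ independent samples from $D$, drawn independently of $\theta^0$. Different batches may depend on each other arbitrarily. Thus one may draw a fresh batch at each step, or reuse one batch and take $M$ samples in total. Exact gradients, $\widehat{\mathrm E}_t=\mathrm E_x$, are included as $M=\infty$.

Throughout, we abbreviate
$$\sigma=\lambda m,\qquad L=(d!)^2n^d.$$

## 3. The Gradient Step at Initialization

At $\theta^0$, the derivative of the network in $\alpha_i$ is $\phi^{v_i}$. All other derivatives vanish, because $\alpha=0$. Hence
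$$\sum_k(\partial_kg_{\theta^0})(\partial_kg_{\theta^0})^*=mH,\qquad\text{where}\quad H=\frac1m\sum_{i=1}^m\phi^{v_i}(\phi^{v_i})^*.\tag{3.1}$$
The first exact gradient step multiplies the error by $I-\sigma H$. We show here that $H$ is close to a diagonal operator.

**Lemma 3.1.** *Let $K=\mathrm E H$ and $0<\sigma\le1$. Then $\|I-\sigma K\|\le1$, and every target $f$ satisfies $\|(I-\sigma K)^tf\|\le(1-\sigma/L)^t$. Moreover, $\mathrm E\|H-K\|^2\le55/m$.*

*Proof.* By (2.1) and (2.2),
$$K=\sum_J\frac{x^J(x^J)^*}{(J!)^2\,n^{|J|}}.$$
The monomials are orthonormal. Their coefficients in this sum lie in $[0,1]$, and are at least $1/L$ when $|J|\le d$. This gives the first two claims.

The operator $H$ is an average of $m$ independent operators with mean $K$. By Fact 2.1, each has Hilbert–Schmidt norm $\|\phi^{v_i}\|^2\le\exp(2)$. So the variance of $H$ in that norm, which dominates the operator norm, is at most $\exp(4)/m\le 55/m$. $\square$

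## 4. Gradient Descent on the Whole Network

We now show that the later steps stay close to $I-\sigma K$ for long enough to learn $f$.

**Theorem 4.1** (Main theorem). *There is an absolute constant $C$ with the following property. Let $n,d\ge1$ and $0<\epsilon\le1$, and suppose that*
$$m\ge Cn^2L^2/\epsilon^2,\qquad0<\lambda\le1/m,\qquad M\ge m^6.$$
*Then, with probability $1-O(L^2/(\epsilon^2m))$, for all targets $f$ simultaneously,*
$$\|f-g_{\theta^T}\|\le\epsilon\qquad\text{at step}\quad T=\left\lceil\frac{L\ln(2/\epsilon)}{\lambda m}\right\rceil.$$

This contains Theorem 4.2 of Andoni et al. (2014). With $d$ constant, as in that paper, we have $L=O(n^d)$. Their width $\Omega(n^{6d}/\epsilon^3)$ therefore suffices and gives failure probability $O(\epsilon/n^{4d})$, while $T=O(n^{2d}/(\lambda\epsilon^2m))$. If $n\ge d^2$, then $L\le n^{2d}$, and their width and step bounds follow with constants independent of $d$.

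### 4.1. A norm on power series

Fix $\theta^0$, and let $Q$ be the box $\|\theta-\theta^0\|_\infty\le1/n$. For a function $F_\theta(x)$ that is entire in $\theta$, with Taylor series $\sum_\nu(\theta-\theta^0)^\nu F_\nu(x)$, define
$$[F]=\sum_\nu n^{-|\nu|}\,\|F_\nu\|_4.$$

**Lemma 4.2.** *Let $B=\exp(3)$, and let $[F]$ and $[G]$ be finite.*

*(a) We have $[g]\le Bm$, and $[\partial_kg]\le B$ for every $k$.*

*(b) If $\|\theta-\theta^0\|_\infty\le r\le1/n$, then $\|F_\theta\|\le[F]$ and $\|F_\theta-F_{\theta^0}\|\le nr[F]$.*

*(c) For a batch of size $M$,*
$$\mathrm E\,\sup_{\theta\in Q}\big|(\widehat{\mathrm E}-\mathrm E_x)(F_\theta\overline{G_\theta})\big|\le[F][G]/\sqrt M.$$

*Proof.* (a) Let $\psi\in\{\phi,\phi'\}$ and $w_i=v_i+u$. Then
$$\psi(w_i\cdot x)=\sum_Ju^J\,\frac{x^J\,\psi^{(|J|)}(v_i\cdot x)}{J!}.\tag{4.1}$$
Since $|x^J|=1$, Fact 2.1 gives $[\psi(w_i\cdot x)]\le\exp(2)\sum_Jn^{-|J|}/J!=B$. Multiplying by $x_j$ does not increase $[\,\cdot\,]$. Neither does multiplying by $\alpha_i$, which is a coordinate of $\theta-\theta^0$. This covers the $m$ summands of $g$, as well as the derivatives $\phi(w_i\cdot x)$ and $\alpha_ix_j\phi'(w_i\cdot x)$.

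(b) Apply the triangle inequality, using $\|F_\nu\|\le\|F_\nu\|_4$ and $r^{|\nu|}\le nr\cdot n^{-|\nu|}$ for $\nu\ne0$.

(c) On $Q$, both series converge absolutely, pointwise and in $L^4$. So the supremum is at most
$$\sum_{\nu,\mu}n^{-|\nu|-|\mu|}\,\big|(\widehat{\mathrm E}-\mathrm E_x)(F_\nu\overline{G_\mu})\big|.$$
Each deviation in this sum has root mean square at most $\|F_\nu\overline{G_\mu}\|/\sqrt M\le\|F_\nu\|_4\|G_\mu\|_4/\sqrt M$. $\square$

We measure the sampling error of batch $t$ by
$$Z_t=\sup_{f,\ \theta\in Q}\ \sum_k\Big|(\widehat{\mathrm E}_t-\mathrm E_x)\big((f-g_\theta)\,\overline{\partial_kg_\theta}\big)\Big|,$$
where $f$ ranges over targets. Under the hypotheses of Theorem 4.1, there are at most $m$ monomials of degree at most $d$. Each has $[x^J]=1$, and its coefficient in $f$ has modulus at most $1$. Applying (c) with $G=\partial_kg$, and with $F$ equal to $g$ or one of these monomials, gives
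$$\mathrm EZ_t\le\frac{N\cdot B\cdot(Bm+m)}{\sqrt M}\le\frac{4B^2n}{m}.\tag{4.2}$$

### 4.2. Following a linear iteration

The next statement is deterministic. It compares gradient descent with the iteration of any operator $R$ close to $H$.

**Proposition 4.3.** *Let $f$ be a target, $0<\epsilon\le 1$ and $\|I-\sigma R\|\le1$. Put $y_t=(I-\sigma R)^tf$, and let $S\ge1$ satisfy $\sigma\sum_{t<T}(\|y_t\|+\epsilon)\le S$. Suppose that*
$$m\ge\frac{36B^3n^2S^2}{\epsilon},\qquad\|H-R\|\le\frac{\epsilon}{4S},\qquad\sum_{t<T}Z_t\le\epsilon T.\tag{4.3}$$
*Then $\|e_t-y_t\|\le\epsilon/2$ for all $t\le T$.*

*Proof.* Let $r=2BS/m$, which is at most $1/n$. We prove by induction that
$$\|\theta^t-\theta^0\|_\infty\le r\qquad\text{and}\qquad\|e_t-y_t\|\le\epsilon/2.$$
Both hold at time $0$. Suppose they hold up to some time $t<T$. By the choice of $S$,
$$\sigma\sum_{s\le t}\|e_s\|\le S,\qquad\sigma\sum_{s\le t}Z_s\le\sigma\epsilon T\le S.\tag{4.4}$$
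Step $s\le t$ adds $\lambda(\langle e_s,p_k\rangle+\xi_k)$ to coordinate $k$, where $p_k=\partial_kg_{\theta^s}$ and $\sum_k|\xi_k|\le Z_s$. Lemma 4.2 gives $\|p_k\|\le B$. Summing over $s$ with (4.4), we get $\|\theta^{t+1}-\theta^0\|_\infty\le(B+1)S/m\le r$, which is the first claim.

For the second, let $q_k$ be the average of $\partial_kg_\theta$ over the segment from $\theta^s$ to $\theta^{s+1}$. By the fundamental theorem of calculus,
$$e_{s+1}=e_s-\lambda\sum_k\big(\langle e_s,p_k\rangle+\xi_k\big)q_k.$$
By Lemma 4.2, both $p_k$ and $q_k$ have norm at most $B$ and lie within $Bnr$ of $\partial_kg_{\theta^0}$. Replacing both by $\partial_kg_{\theta^0}$ changes each of the $N\le2mn$ terms $\langle e_s,p_k\rangle q_k$ by at most $2B^2nr\|e_s\|$. By (3.1), it turns their sum into $mHe_s$. Therefore
$$\|e_{s+1}-(I-\sigma R)e_s\|\le\big(\|H-R\|+4B^2n^2r\big)\,\sigma\|e_s\|+\lambda BZ_s.$$
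Since $\|I-\sigma R\|\le1$, these one-step errors at worst add up. By (4.4) and (4.3),
$$\|e_{t+1}-y_{t+1}\|\le S\|H-R\|+4B^2n^2rS+\frac{BS}m\le\frac\epsilon4+\frac{9B^3n^2S^2}m\le\frac\epsilon2.\qquad\square$$

*Proof of Theorem 4.1.* Take $R=K$. Lemma 3.1 gives $\|y_T\|\le\epsilon/2$ and $\sigma\sum_t\|y_t\|\le L$. Also $\sigma\epsilon T\le L\epsilon\ln(2/\epsilon)+1\le2L$, so we may take $S=3L$.

The first condition in (4.3) holds with $C=324B^3$. By Markov's inequality, Lemma 3.1 and (4.2), the other two fail with total probability at most
$$\frac{55\,(12L)^2}{\epsilon^2m}+\frac{4B^2n}{\epsilon m}=O\Big(\frac{L^2}{\epsilon^2m}\Big).$$
Neither condition involves $f$. When both hold, every target satisfies $\|e_T\|\le\|y_T\|+\epsilon/2\le\epsilon$. $\square$

## 5. Extension to Real Inputs

The main theorem is now proved. Andoni et al. (2014) also indicate that the inputs may be standard Gaussian, or uniform on $[-1,1]^n$, and we cover these cases as well. The weights remain complex. Since the monomials are no longer orthogonal, we apply Proposition 4.3 with $R=H$. To bound the linear iteration we use the averaging construction from their Section 3, which we derive below. Constants in this section may depend on $d$.

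**Theorem 5.1.** *Let $D$ be either of these two real distributions, and let $0<\epsilon\le 1$. Suppose that $m\ge C_d\,n^{4d+2}/\epsilon^3$ for a sufficiently large $C_d$, that $0<\lambda\le1/(4m)$, and that $M\ge m^6$. There is $T=O(n^{2d}/(\lambda\epsilon^2m))$ such that, with probability $1-O(n^{2d}/(\epsilon^2m))$, every target satisfies $\|f-g_{\theta^T}\|\le\epsilon$.*

Since $4d+2\le6d$, the original width again suffices.

*Proof.* We first check the estimates of Section 4. The proof of Fact 2.1 applies unchanged. By Hölder's inequality, a product of $k\ge1$ coordinates of $x$ has $L^8$ norm at most $\|\gamma_1\|_{8k}^k\le(8k)^{k/2}$. So a coefficient in (4.1) with $|J|=k$, with or without an extra factor $x_j$, has $L^4$ norm at most $\exp(4)(8k+8)^{(k+1)/2}/J!$. Since $\sum_{|J|=k}n^{-k}/J!=1/k!$, Lemma 4.2 and Proposition 4.3 hold with
$$B=\exp(4)\sum_{k\ge0}\frac{(8k+8)^{(k+1)/2}}{k!}<\infty.$$
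Let $\mathcal P$ be the orthonormal basis of product Hermite or Legendre polynomials of degree at most $d$. It has $O(n^d)$ members. Each involves at most $d$ variables, so its $L^4$ norm and the sum of its absolute coefficients are $O(1)$. Using $\mathcal P$ in place of the monomials in (4.2) gives $\mathrm EZ_t=O(n/m)$.

Next, write $H=AA^*$, where $Aa=m^{-1/2}\sum_ia_i\phi^{v_i}$ for $a\in\mathbb C^m$. We have $\sigma\|H\|\le\exp(2)/4<13/7$, so $\|I-\sigma H\|\le1$. For $0<z\le13/7$,
$$(t+1)\,z(1-z)^{2t}\le z\sum_{s\ge0}(1-z)^{2s}=\frac1{2-z}\le7.$$
Applying this to the eigenvalues of $\sigma H$ yields
$$\|(I-\sigma H)^tA\|^2=\|(I-\sigma H)^{2t}H\|\le\frac7{\sigma(t+1)}.\tag{5.1}$$

For $P=\sum_Jb_Jx^J$ in $\mathcal P$, let $\tau_P(v)=\sum_Jb_J\,J!\,n^{|J|}\,\overline{v^J}$. When $v\sim\mathbb C(1/\sqrt n)^n$, we have $|\tau_P(v)|=O(n^{d/2})$, and (2.1) gives $\mathrm E[\tau_P(v)\phi^v]=P$. Put $a^P_i=\tau_P(v_i)/\sqrt m$, so that $\|a^P\|^2=O(n^d)$. The function $Aa^P$ is an average of $m$ independent terms with mean $P$, and hence $\mathrm E\|P-Aa^P\|^2=O(n^d/m)$. By Markov's inequality,
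$$\sum_{P\in\mathcal P}\|P-Aa^P\|^2\le\epsilon^2/16$$
except with probability $O(n^{2d}/(\epsilon^2m))$.

On this event, given a target $f$, let $a=\sum_P\langle f,P\rangle a^P$. Cauchy–Schwarz gives $\|a\|=O(n^d)$ and $\|f-Aa\|\le\epsilon/4$. By (5.1), for some $c=c(d)\ge1$,
$$\|y_t\|=\|(I-\sigma H)^tf\|\le\frac\epsilon4+\frac{c\,n^d}{\sqrt{\sigma(t+1)}}.$$
Take $T=\lceil16c^2n^{2d}/(\sigma\epsilon^2)\rceil$. Then $\|y_T\|\le\epsilon/2$, and we may use
$$S=\tfrac54\epsilon\sigma T+2cn^d\sqrt{\sigma T}=O(n^{2d}/\epsilon).$$
The first condition in (4.3) follows from the assumed width. The second is trivial, since $R=H$. The third fails with probability $O(n/(\epsilon m))$. Proposition 4.3 now gives $\|e_T\|\le\epsilon$. $\square$
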